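# Online Matrix Completion: The Price of Sequence Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online matrix completion over the nuclear norm ball, no regret bound can fall below the empirical Rademacher complexity of the queried entries. The Burkholder algorithm of Foster, Rakhlin and Sridharan comes within a factor $\sqrt{\log d}$ of this benchmark on every sequence. We ask for the best possible factor and show that it is $\Theta(\log\log d)$. The upper bound has no additive term, needs no prior knowledge of the sequence, and is attained in randomized polynomial time.

The proof constructs a new Burkholder function from a truncated matrix entropy and an electrical network on the queried entries. The same function certifies a decoupling inequality of optimal order: choosing the positions of random signs adaptively inflates the expected spectral norm by at most $O(\log\log d)$.

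## 1 Introduction

An online method should pay only for the difficulty of the sequence it actually sees. Foster, Rakhlin and Sridharan (2017) made this precise by observing that every achievable data-dependent regret bound dominates the empirical Rademacher complexity. In later work they gave an efficient Burkholder function for matrix prediction (Foster, Rakhlin and Sridharan, 2018). For matrix completion its regret is $O(\sqrt{\Delta\log d})$, where $\Delta$ is the largest number of queries in a row or column, and they describe this rate as sequence-optimal.

The Rademacher complexity is at least of order $\sqrt\Delta$, so the description is accurate up to a factor $\sqrt{\log d}$. To our knowledge no better factor is known. *How much of this factor is the unavoidable cost of not knowing the future queries?*

There is a reason to expect that all of it is. For general side information, even diagonal matrices, the relevant decoupling constant has order $\sqrt{\log d}$ (Cox and Geiss, 2018). Nor can the factor be reduced by a sharper bound in terms of row and column counts (Section 5). We show that when each query is a single entry, the cost is nevertheless exponentially smaller, of order exactly $\log\log d$.

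Our approach splits a density matrix into its correlations and its diagonal. The correlations can be learned with a regularizer whose range is only $O(\log\log d)$. For the diagonal, we give each row and column its own learning rate and tie neighboring coordinates together through the graph of past queries. The cost of a round is then controlled by an effective resistance in this graph, and we bound the total cost by the Rademacher complexity.

## 2 Problem Setup and Sequence Optimality

In round $t=1,\dots,n$ the forecaster is shown the indicator $X_t\in\mathbb R^{d_1\times d_2}$ of one entry, predicts $\hat y_t\in\mathbb R$, and then sees $y_t$. Entries may repeat. The loss $\ell$ is convex and $1$-Lipschitz in its first argument, and $\delta_t=\partial\ell(\hat y_t,y_t)\in[-1,1]$. Define
$$\mathrm{Reg}_n=\sum_{t=1}^n\ell(\hat y_t,y_t)-\min_{\|W\|_\Sigma\le1}\sum_{t=1}^n\ell(\langle W,X_t\rangle,y_t),\qquad \mathrm{Rad}_n=\mathbb E_\epsilon\Big\|\sum_{t=1}^n\epsilon_tX_t\Big\|.$$
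Here $\|\cdot\|_\Sigma$ is the nuclear norm, $\|\cdot\|$ is the spectral norm (Euclidean for vectors), and the $\epsilon_t$ are independent uniform signs. Put $d=d_1+d_2$ and assume $d\ge16$.

**Theorem 1.** *There is a deterministic strategy, which does not need to know $n$, such that on every sequence*
$$\mathrm{Reg}_n\le C\log\log d\cdot\mathrm{Rad}_n.$$
*For $d_1=d_2$ and the absolute loss, no strategy, even a randomized one, guarantees expected regret at most $c\log\log d\cdot \mathrm{Rad}_n$ on every sequence. The constants $C,c>0$ are universal.*

For the ball of radius $r$, multiply the predictions and the upper bound by $r$.

**Additional notation.** We write $\lesssim$ for inequality up to a universal constant. Rows and columns together form the vertex set $[d]$. Query $t$ is an edge $\{i_t,j_t\}$ with Hermitian dilation $E_t=e_{i_t}e_{j_t}^\top+e_{j_t}e_{i_t}^\top$. The multiplicity of $\{i,j\}$ after $t$ rounds is $N_t(i,j)$. Let $B$ be the least power of two with $B\ge\log d$, so that $\log B\asymp\log\log d$. The index $b$ ranges over $\{1,2,4,\dots,B\}$. A *density matrix* is a real positive semidefinite $d\times d$ matrix $\rho$ of trace one, and $p$ always denotes its diagonal.

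Until Corollary 1 we assume that a bound $\Lambda\ge\mathrm{Rad}_n$ is known. Note that $\mathrm{Rad}_n\ge1$, and that deleting queries cannot increase it. The Khintchine–Kahane inequality with constant $\sqrt2$ (Latała and Oleszkiewicz, 1994), applied to one column of $\sum_t\epsilon_tE_t$, shows that
$$\text{every vertex has degree at most }2\Lambda^2.\tag{1}$$

## 3 Curvature, Learning Rates, and Electrical Networks

The construction rests on three lemmas, proved in Appendix A. The first concerns the function
$$\Psi(\rho)=\frac{\operatorname{tr}\rho\log\rho+\log d}{B}+\sum_{k=1}^d\int_{1/B}^{4B^3}e_k^\top\rho^2(\rho+sp_kI)^{-1}e_k\,\frac{ds}{s}.$$
The $k$th integrand lies in $[0,p_k]$ and is taken to be zero when $p_k=0$. Hence $\Psi$ is continuous and $0\le\Psi\lesssim\log B$.

Given density matrices $\rho\pm Y$, the *gap* of a function $F$ is $\frac12F(\rho+Y)+\frac12F(\rho-Y)-F(\rho)$.

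**Lemma 1.** *The function $\Psi$ is convex. Let $\rho\pm Y$ be positive definite density matrices, let $\Gamma$ be the gap of $\Psi$, and put $h_k=Y_{kk}/p_k\in[-1,1]$. For a universal constant $C_1$ and all $i\ne j$,*
$$|Y_{ij}|\le|\rho_{ij}|\min\{|h_i|,|h_j|\}+C_1\sqrt{(p_i+p_j)\,\Gamma\log B}.$$

Thus $\Psi$ controls any movement of an entry beyond what is explained by rescaling the diagonal. To control the diagonal we use inverse learning rates $a_l(t)$, which are raised on small sets of exceptional vertices.

**Lemma 2.** *There are a universal constant $K\ge1$ and sets $I_b(t)\subseteq[d]$, increasing in $t\geq0$ and determined by $\Lambda,X_1,\dots,X_t$, with $I_B(t)=[d]$ and $|I_b(t)|\le e^{Kb}$, such that the weights*
$$a_l(t)=\sum_{b:\,l\in I_b(t)}\frac\Lambda b$$
*have the following properties.*

*(a) For all $x\in\mathbb R^d_+$ and $\theta\in[0,1]^t$,*
$$\sum_{s\le t}\theta_sx_{i_s}x_{j_s}\le K\Lambda\|x\|^2+K\|\theta\|^2\sum_la_l(t)x_l^2.$$

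*(b) If $N_t(i,j)\ge K\Lambda$, then $\min\{a_i(t),a_j(t)\}\ge N_t(i,j)/(K\Lambda)$.*

For $h\in\mathbb R^d$ define
$$Q_t(h;p)=\sum_la_l(t)p_lh_l^2+\frac1\Lambda\sum_{s\le t}\sqrt{p_{i_s}p_{j_s}}\,(h_{i_s}-h_{j_s})^2,$$
$$\psi_t(\rho)=\sup_{h\in\mathbb R^d}\Big\{2|\rho_{i_tj_t}|\min\{|h_{i_t}|,|h_{j_t}|,1\}-Q_t(h;p)\Big\}.$$
The form $Q_t$ is the energy of an electrical network in which each query is a wire and each vertex is also wired to the ground. The function $\psi_t$ is the part of the first term in Lemma 1 that this energy fails to pay for. It is nonnegative, and it is convex because the geometric mean is concave.

**Lemma 3.** *For every unit vector $x$, we have $\sum_{t\le n}\psi_t(xx^\top)\lesssim\Lambda\log B$.*

## 4 The Burkholder Function and the Algorithm

Define the regularizer
$$\begin{aligned}R_t(\rho)={}&\Lambda\Psi(\rho)+\sum_b\frac{2\Lambda}{b}\sum_{l\in I_b(t)}\big(p_l\log p_l+Kb\,p_l+e^{-Kb}\big)\\&+\sum_{s\le t}\Big[\frac8\Lambda\big(\sqrt{p_{i_s}}-\sqrt{p_{j_s}}\big)^2+\psi_s(\rho)+\frac{C_1^2\log B}{\Lambda}(p_{i_s}+p_{j_s})\Big].\end{aligned}$$
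For symmetric $S$ let $\mathbf U_t(S)=\sup_\rho\{\langle S,\rho\rangle-R_t(\rho)\}$, where the supremum is over density matrices.

**Theorem 2.** *The functions $\mathbf U_t$ are convex and satisfy:*

- $1^o$ $\ \mathbf U_0(0)\le0$.
- $2^o$ $\ \mathbf U_n(S)\ge\lambda_{\max}(S)-C\Lambda\log B$ *for a universal $C$.*
- $3'$ $\ \mathbb E_\epsilon\mathbf U_t(S+\epsilon E_t)\le\mathbf U_{t-1}(S)$.

**Proof.** Convexity of $\mathbf U_t$ is immediate. Every summand of $R_t$ is convex and nonnegative, since $p\log p+up\ge-e^{-u-1}$. This gives $1^o$.

For $2^o$, take $\rho=xx^\top$ with $x$ a top eigenvector of $S$. Each of the $O(\log B)$ values of $b$ contributes at most $2\Lambda(K+1)$ to $R_n(\rho)$. By (1), $\sum_s(p_{i_s}+p_{j_s})\le2\Lambda^2$. Together with Lemma 3, this gives $R_n(\rho)\lesssim\Lambda\log B$.

For $3'$, convexity of $R_t$ lets us restrict the suprema to positive definite matrices. Write two such candidates for $\mathbf U_t(S\pm E_t)$ as $\rho\pm Y$, and let $h,\Gamma$ be as in Lemma 1. The gap of $p_l\log p_l$ is at least $p_lh_l^2/2$. The gap of $(\sqrt{p_k}-\sqrt{p_l})^2$ equals
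$$\tfrac12\sqrt{p_kp_l}\sum_\pm\big(\sqrt{1\pm h_k}-\sqrt{1\pm h_l}\big)^2\ge\tfrac18\sqrt{p_kp_l}\,(h_k-h_l)^2.$$
So the gap of $R_t$ is at least $\Lambda\Gamma+Q_t(h;p)$. With $(i,j)=(i_t,j_t)$, Lemma 1 and the definition of $\psi_t$ give
$$\langle E_t,Y\rangle\le\psi_t(\rho)+Q_t(h;p)+\Lambda\Gamma+\frac{C_1^2\log B}{\Lambda}(p_i+p_j)\le\frac{R_t(\rho+Y)+R_t(\rho-Y)}2-R_{t-1}(\rho).$$
The average of the two objective values is therefore at most $\langle S,\rho\rangle-R_{t-1}(\rho)\le\mathbf U_{t-1}(S)$. ∎

The theorem yields both a strategy and a martingale inequality. The prediction rule below is that of Foster, Rakhlin and Sridharan (2018, Appendix B), applied to the new function.

**Corollary 1 (Matrix completion algorithm).** *With $S_{t-1}=\sum_{s<t}\delta_sE_s$, predict*
$$\hat y_t=\tfrac12\big(\mathbf U_t(S_{t-1}-E_t)-\mathbf U_t(S_{t-1}+E_t)\big).$$
*Take $\Lambda$ to be the least power of two that is at least $\mathrm{Rad}_t$, and restart whenever it changes. Then for all queries and all $\delta\in[-1,1]^n$,*
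$$\sum_{t=1}^n\delta_t\hat y_t+\Big\|\sum_{t=1}^n\delta_tX_t\Big\|\lesssim\log\log d\cdot\mathrm{Rad}_n.\tag{2}$$

**Proof.** The function $\delta\mapsto\delta\hat y_t+\mathbf U_t(S_{t-1}+\delta E_t)$ is convex. At both $\delta=\pm1$ it equals the left side of $3'$, so it is at most $\mathbf U_{t-1}(S_{t-1})$ on $[-1,1]$. Summing and using $1^o$ and $2^o$ bounds the left side of (2), over one epoch, by $C\Lambda\log B$. That expression is subadditive over epochs, and the values of $\Lambda$ sum to at most $4\,\mathrm{Rad}_n$. ∎

By convexity of the loss, the left side of (2) dominates $\mathrm{Reg}_n$. This proves the upper bound in Theorem 1. Taking $\delta_t=\epsilon_t$ and expectations in (2) gives the following.

**Corollary 2 (Entrywise decoupling).** *Let each $X_t(\epsilon)=X_t(\epsilon_1,\dots,\epsilon_{t-1})$ be the indicator of an entry, and let $\epsilon'$ be an independent copy of $\epsilon$. Then*
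$$\mathbb E\Big\|\sum_{t=1}^n\epsilon_tX_t(\epsilon)\Big\|\lesssim\log\log d\cdot\mathbb E\Big\|\sum_{t=1}^n\epsilon'_tX_t(\epsilon)\Big\|.$$

**Implementation.** Every step of the strategy reduces to sampling and convex programming; see Appendix B.

**Proposition 1.** *For any $\xi\in(0,1)$, a randomized implementation using time $\mathrm{poly}(t,d,\log(1/\xi))$ in round $t$ satisfies (2) for all $n$ with probability at least $1-\xi$.*

**Related work.** Hazan, Kale and Shalev-Shwartz (2012) obtained worst-case bounds for this problem through matrix exponential weights. Cesa-Bianchi and Shamir (2011) obtained Rademacher-type bounds when the queries are known in advance. The UMD approach of Foster, Rakhlin and Sridharan (2017) gives a factor $O(\log^2d)$. Matrix Freedman inequalities (Tropp, 2011, 2026) compare a martingale with its variance or with a Gaussian model, rather than with its decoupled version.

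For a *fixed* pattern of entries, $\mathrm{Rad}_n$ is studied by Seginer (2000), Bandeira and van Handel (2016), Latała and Świątkowski (2022), Latała (2024), and in the recent preprint arXiv:2612.28522. These results rely on independent entries.

Several of our tools have precedents. Exceptional sets of doubly exponential size come from Latała, van Handel and Youssef (2018) and Latała and Świątkowski (2022). Entropy with coordinate-dependent rates is used by Bubeck et al. (2017). When the diagonal is fixed, dimension-free entrywise curvature is provided by the log-determinant regularizer of Christiano (2014). Lemma 1 allows the diagonal to move, and its proof borrows the paraproduct decomposition from harmonic analysis.

## 5 Necessary Conditions

Take the absolute loss, labels $y_t=\epsilon_t$, and predictable queries. Every forecaster has expected loss at least one per round, while $W$ has loss $1-\epsilon_t\langle W,X_t\rangle$. Thus $\mathbb E\,\mathrm{Reg}_n\ge\mathbb E\|\sum_t\epsilon_tX_t(\epsilon)\|$. Fixed queries show that the factor in Theorem 1 is at least one. For large $d$, its lower bound follows from part (i) below.

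**Proposition 2.** *Let $d_1=d_2=m$ be sufficiently large.*

*(i) There are predictable queries with $\mathbb E\|\sum_t\epsilon_tX_t(\epsilon)\|\gtrsim\log\log m\cdot\max_\epsilon\mathrm{Rad}_n$.*

*(ii) There are predictable queries that never repeat an entry, with $\mathbb E\|\sum_t\epsilon_tX_t(\epsilon)\|\gtrsim\sqrt{\log\log m}\cdot\max_\epsilon\mathrm{Rad}_n$.*

Part (ii) shows that a constant factor is impossible even if each user rates each item at most once. Its proof uses the following bound of Bandeira and van Handel (2016), valid for distinct entries with maximum degree $\Delta$:
$$\mathrm{Rad}_n\lesssim\sqrt\Delta+\sqrt{\log d}.\tag{3}$$

Inequality (3) also explains why row and column counts are not enough. Let $k=\lfloor\log_2m\rfloor$, and discard fewer than $k$ rows and columns so that $k$ divides $m$. Querying each diagonal entry $k$ times gives $\mathrm{Rad}_n\gtrsim k$. Querying disjoint $k\times k$ diagonal blocks once gives the same counts, but $\mathrm{Rad}_n\lesssim\sqrt k$. Any achievable bound that depends only on these counts therefore loses a factor of order $\sqrt{\log d}$ on the second sequence.

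## 6 Discussion

**Sufficient statistics.** The quantity $\mathrm{Rad}_n$ depends only on $\sum_tX_t$. By Corollary 2 and Lemma 2 of Foster, Rakhlin and Sridharan (2018), there is a Burkholder function attaining Theorem 1 that depends only on the sum of the statistic $(\delta_t\hat y_t,\delta_tX_t,X_t)$. Our efficient function also remembers the order of the queries. We do not know an efficient one that forgets it.

**Distinct entries.** Without repetitions, our results place the optimal factor between $\sqrt{\log\log d}$ and $\log\log d$. Its exact order remains open.

## References

- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.
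- N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. *NIPS*, 2011.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 1982.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
- S. Cox and S. Geiss. On decoupling in Banach spaces. arXiv:1805.12377, 2018.
- D. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.
- D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- A. Holevo. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.*, 1973.
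- R. Latała. On the spectral norm of Rademacher matrices. Preprint, 2024.
- R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.
- R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.
- R. Latała and W. Świątkowski. Norms of randomized circulant matrices. *Electron. J. Probab.*, 2022.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
- *Two-sided estimates for the spectral norm of matrices with independent entries.* arXiv:2612.28522, 2026.

## A Proofs

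### A.1 Proofs from Section 3

**Proof of Lemma 1.** Let $\Gamma_0$ be the gap of $\operatorname{tr}\rho\log\rho$. Let $\Gamma_k(\sigma)$ be the gap of the $k$th integrand of $\Psi$ at the fixed value $s=\sigma/p_k$. Then
$$\Gamma=\frac{\Gamma_0}B+\sum_k\int_{p_k/B}^{4B^3p_k}\Gamma_k(\sigma)\frac{d\sigma}\sigma.$$

*Curvature of the integrands.* Up to a linear function of $\rho$, the $k$th integrand is $u^\top T^{-1}u$, where $u=\sigma e_k$ and $T=\rho+\sigma I$. At $\rho\pm Y$ these become $u_\pm=\sigma(1\pm h_k)e_k$ and $T_\pm=\rho\pm Y+\sigma(1\pm h_k)I\preceq2T$. With $v=T^{-1}u$,
$$u_\pm^\top T_\pm^{-1}u_\pm=2v^\top u_\pm-v^\top T_\pm v+\|T_\pm^{-1/2}(u_\pm-T_\pm v)\|^2,\qquad u_\pm-T_\pm v=\mp(Y-h_k\rho)v.$$
Averaging gives $\Gamma_k(\sigma)\ge\frac12\|T^{-1/2}(Y-h_k\rho)v\|^2$. Hence for every vector $w$,
$$\big|w^\top(Y-h_k\rho)\,\sigma(\rho+\sigma I)^{-1}e_k\big|\le\sqrt{2\Gamma_k(\sigma)\,w^\top(\rho+\sigma I)w}.\tag{4}$$

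*Curvature of the entropy.* By Holevo's bound (Holevo, 1973), $\Gamma_0$ is at least the gap of $\sum_a(u_a^\top\rho u_a)\log(u_a^\top\rho u_a)$ for any orthonormal basis $(u_a)$. So $\Gamma_0\ge\frac12\sum_a(u_a^\top Yu_a)^2/(u_a^\top\rho u_a)$. All the gaps are thus nonnegative, and the continuous function $\Psi$ is convex.

Taking the eigenbasis of a symmetric matrix $Z$ and applying Cauchy–Schwarz gives $(\operatorname{tr}ZY)^2\le2B\Gamma\operatorname{tr}\rho Z^2$. The choices $Z=e_ke_k^\top$ and $Z=uv^\top+vu^\top$ yield, for all vectors $u,v$,
$$p_kh_k^2\le2B\Gamma,\qquad|u^\top Yv|\le\sqrt{B\Gamma}\,\big(\|\rho^{1/2}u\|\|v\|+\|u\|\|\rho^{1/2}v\|\big).\tag{5}$$

Assume $P:=p_i\ge p_j$. Write $z\approx z'$ when $|z-z'|\lesssim\sqrt{P\Gamma\log B}$.

*Case 1: $p_j<P/B^2$.* Choose $\sigma\in[Bp_j,2Bp_j]$ with $\Gamma_j(\sigma)\le2\Gamma$, and note that $\sigma\le2P/B$. Put $L=\sigma(\rho+\sigma I)^{-1}$ and $H=I-L$.

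By (4), $e_i^\top YLe_j\approx h_j(\rho L)_{ij}$. Since $0\preceq\rho L\preceq\sigma I$ and $\rho L\preceq\rho$, we have $|(\rho L)_{ij}|\le\sqrt{\sigma p_j}$. So $h_j(\rho L)_{ij}\approx0$ by (5). Also $\|He_j\|^2\le p_j/\sigma\le1/B$ and $\|\rho^{1/2}He_j\|^2\le p_j$, so $e_i^\top YHe_j\approx0$ by (5). Hence $Y_{ij}\approx0$.

*Case 2: $p_j\ge P/B^2$.* Let $M=2\log_2B$ and $\sigma_r=2^r\sigma_0$ for $r\in\mathbb Z$. The integrals for $k=i$ and $k=j$ both cover $[P/B,4BP]$. By averaging, we can choose $\sigma_0\in[P/B,2P/B]$ so that
$$\sum_{r=0}^{M+1}\big(\Gamma_i(\sigma_r)+\Gamma_j(\sigma_r)\big)\le2\Gamma.$$
Define the functions of $\lambda>0$
$$L_r=\frac{\sigma_r}{\lambda+\sigma_r},\qquad H_r=1-L_r,\qquad D_r=L_r-L_{r-1}=H_rL_{r-1},\qquad H=H_M.$$
They satisfy $H_r\le H_{r-1}\le2H_r$. For $k,l\in\{i,j\}$ and functions $\alpha,\beta$, abbreviate
$$Y[\alpha,\beta]=e_k^\top\alpha(\rho)Y\beta(\rho)e_l,\qquad\rho[\alpha]=e_k^\top\rho\,\alpha(\rho)e_l.$$

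If $1\le r\le M+1$ and $|\alpha|\lesssim H_r$, then $(\lambda+\sigma_r)\alpha^2\lesssim\lambda$. Applying (4) at $\sigma_r$ and $\sigma_{r-1}$ gives
$$Y[\alpha,D_r]\approx h_l\,\rho[\alpha D_r],\qquad Y[D_r,\alpha]\approx h_k\,\rho[\alpha D_r].\tag{6}$$
Since $\sigma_0\le P$, the same holds with $L_0$ in place of $D_r$ whenever $|\alpha|\le1$. By the choice of $\sigma_0$, the squared errors in (6) sum over $r$ to $O(P\Gamma)$. By Cauchy–Schwarz, the relation $\approx$ therefore survives adding $O(1)$ instances of (6) for every $r$.

Next, $H^2\le\lambda/\sigma_M$ and $\sigma_M\ge BP$, so (5) gives
$$Y[\alpha,\beta]\approx0\quad\text{whenever }|\alpha|,|\beta|\lesssim H.\tag{7}$$

*Step 1: telescoping.* Let $\alpha_0=(1+H_0)/2$, and $\alpha_r=(H_{r-1}+H_r)/2$ for $r\ge1$. Then
$$Y_{kl}-Y[H,H]=Y[\alpha_0,L_0]+Y[L_0,\alpha_0]+\sum_{r=1}^M\big(Y[\alpha_r,D_r]+Y[D_r,\alpha_r]\big).$$
Since $2\alpha_0L_0+2\sum_{r=1}^M\alpha_rD_r=1-H^2$, (6) and (7) imply
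$$Y_{kl}\approx\tfrac12(h_k+h_l)\,\rho[1-H^2].\tag{8}$$

*Step 2: exchanging $h_i$ and $h_j$.* Take $(k,l)=(i,j)$ and put $f=\rho[1-H^2]$. We claim that $(h_i-h_j)f\approx0$.

Let $\omega_r=3D_r(D_r+2D_{r+1})$. The partial fraction identities $L_rL_{r+1}=2L_r-L_{r+1}$ and $3L_{r-1}L_{r+1}=4L_{r-1}-L_{r+1}$ give
$$\omega_r=F_r-F_{r-1},\qquad\text{where }F_r=3L_rH_r+5L_r-4L_{r+1}.$$
Thus $\sum_{r\in\mathbb Z}\omega_r=1$, and
$$1-H^2=\sum_{r=1}^M\omega_r+\beta_-+\beta_+,\qquad\beta_-=\sum_{r\le0}\omega_r,\qquad\beta_+=\sum_{r>M}\omega_r-H^2.$$
We treat the three parts separately.

- For $r'\in\{r,r+1\}$, both relations in (6) apply to $Y[D_r,D_{r'}]$. Subtracting them and summing gives $(h_i-h_j)\rho[\sum_{r=1}^M\omega_r]\approx0$.
- We have $0\le\beta_-\lesssim L_0$, so $\lambda\beta_-\lesssim\min\{\lambda,\sigma_0\}$ and $|\rho[\beta_-]|\lesssim\sqrt{\sigma_0p_j}$. By (5), $h_i\rho[\beta_-]\approx0\approx h_j\rho[\beta_-]$.
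- We have $\sum_{r>M}\omega_r\lesssim H\sum_{r>M}D_r=H^2$, so $|\beta_+|\lesssim H^2$. Writing $\beta_+=1-H^2-\sum_{r\le M}\omega_r$ shows that also $|\beta_+|\lesssim L_M$. As $H+L_M=1$, it follows that $|\beta_+|\lesssim H^2L_M\lesssim HD_M$. So $\beta_+=\alpha D_M$ with $|\alpha|\lesssim H$, and (6) and (7) give $h_i\rho[\beta_+]\approx0\approx h_j\rho[\beta_+]$.

This proves the claim. By (8), $Y_{ij}\approx fh_i\approx fh_j$.

*Step 3: replacing $f$ by $\rho_{ij}$.* If $|f|\le|\rho_{ij}|$, the lemma follows. Otherwise Step 2 gives $\rho_{ij}(h_i-h_j)\approx0$.

Let $G=\rho H(\rho)^2\succeq0$, and choose $k\in\{i,j\}$ with the larger $G_{kk}$, so that $|G_{ij}|\le G_{kk}$. With $l=k$, (8) reads $p_kh_k\approx(p_k-G_{kk})h_k$. Hence $G_{ij}h_k\approx0$, and $Y_{ij}\approx(f+G_{ij})h_k=\rho_{ij}h_k$. It follows that $Y_{ij}\approx\rho_{ij}h_i\approx\rho_{ij}h_j$. ∎

**Proof of Lemma 2.** We use the following form of the tail estimate of Montgomery-Smith (1990). There is a universal $\kappa\in(0,1)$ such that for $b\ge1$, $w\in\mathbb R^t$, and $\theta\in[0,1]^t$ with $\|\theta\|^2\le b$,
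$$\mathbb P\Big(\sum_s\epsilon_sw_s\ge\kappa\sum_s\theta_s|w_s|\Big)\ge\gamma_b:=e^{-b/\kappa}.\tag{9}$$

*A test for exceptional vertices.* Let $A_t=\sum_{s\le t}\epsilon_sE_s$. By (1), $\|A_t\|\le2\Lambda^2$, and $\|\sum_su_sE_s\|_F\le2\Lambda\|u\|$ for every $u$. For a probability vector $y$ on $[d]$ define
$$F_y(A)=\Lambda^{-2}\min\Big\{\sum_ly_l\|Ze_l\|^2:\ Z\succeq A-2\Lambda I,\ \|Z\|\le2\Lambda^2\Big\},\qquad\Phi_t(y)=\mathbb EF_y(A_t),$$
where $Z$ is symmetric. The function $F_y$ is convex in $A$. Jensen's inequality and the choice $Z=(A_n-2\Lambda I)_+$ give
$$\Phi_t(y)\le\Phi_n(y)\le\sum_ly_lq_l,\qquad q_l:=\Lambda^{-2}\,\mathbb E\|(A_n-2\Lambda I)_+e_l\|^2.\tag{10}$$

The variable $\varphi=\|(A_n-2\Lambda I)_+\|_F$ is the distance from $A_n$ to the convex set $\{A\preceq2\Lambda I\}$. It is therefore a convex $2\Lambda$-Lipschitz function of $\epsilon$. The convex Poincaré inequality (Boucheron et al., 2013, Theorem 3.17) gives $\operatorname{Var}\varphi\le16\Lambda^2$. By Markov's inequality $\mathbb P(\varphi=0)\ge\frac12$, so $\mathbb E\varphi^2\le2\operatorname{Var}\varphi$. Thus $\sum_lq_l\le32$.

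Now let $x$ be a unit vector, let $y_l=x_l^2$, and let $T$ be a random diagonal sign matrix. Every feasible $Z$ satisfies
$$\sum_ly_l\|Ze_l\|^2=\mathbb E_T\|ZTx\|^2\ge\mathbb E_T(x^\top TATx-2\Lambda)_+^2.$$
Since $TA_tT$ has the same law as $A_t$,
$$\Phi_t(y)\ge\mathbb P(x^\top A_tx\ge3\Lambda).\tag{11}$$

*The sets.* For each $b<B$ maintain a set $J_b$, initially empty. In round $t$, while some $y$ vanishing on $J_b$ has $\Phi_t(y)\ge\gamma_b$, add $\{l:y_l\ge\gamma_b/128\}$ to $J_b$. Let $J_b(t)$ be the result.

Each addition brings in at most $128/\gamma_b$ new vertices. By (10) their $q$-weight is at least $\gamma_b/4$, and this would hold even if only $\Phi_t(y)\ge\gamma_b/2$. Hence $|J_b(n)|\le(128/\gamma_b)^2$.

Suppose $\theta\in[0,1]^t$ is supported on edges that avoid $J_b(t)$. Then
$$\Big\|\sum_s\theta_sE_s\Big\|\le\frac{3\Lambda}\kappa\sqrt{1+\|\theta\|^2/b}.\tag{12}$$
To see this, divide $\theta$ by the square root so that $\|\theta\|^2\le b$. The matrix is entrywise nonnegative, so its norm is attained at a unit vector $x\ge0$ vanishing on $J_b(t)$. If the norm exceeded $3\Lambda/\kappa$, then (9) with $w_s=x^\top E_sx$, together with (11), would show that the loop had not terminated. By the Frobenius bound, (12) also holds for $b=\frac12$ with $J_{1/2}=\emptyset$.

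Let $C_2=20/\kappa^2$. Call a pair $b$-*frequent* if its multiplicity $N=N_t(i,j)$ is at least $C_2\max\{\Lambda,\Lambda^2/b\}$. For $b<B$, let $I_b(t)$ consist of $J_b(t)$ and the endpoints of all $b$-frequent pairs.

Every such pair meets $J_b(t)$, since otherwise putting $\theta_s=\min\{1,\sqrt{b/N}\}$ on its $N$ copies contradicts (12). By (1), a vertex lies in at most $b$ such pairs. Hence $|I_b(t)|\le(1+b)|J_b(t)|\le e^{Kb}$ for large $K$. Also $|I_B(t)|=d\le e^B$.

*Property (b).* Take $K\ge2C_2$ and suppose $N\ge K\Lambda$. Let $b'$ be the least power of two with $b'\ge C_2\Lambda^2/N$; this ratio exceeds one by (1). Both endpoints lie in $I_{\min\{b',B\}}(t)$, so their weights are at least $\Lambda/b'\ge N/(2C_2\Lambda)$.

*Property (a).* Let $b_l$ be the least $b$ with $l\in I_b(t)$, and let $x^{(b)}$ be the restriction of $x$ to $\{l:b_l=b\}$. Give edge $s$ the class $\min\{b_{i_s},b_{j_s}\}$. Edges of class at least $b$ avoid $J_{b/2}(t)$. Put $\beta=\|\theta\|^2$, and let $\beta_b$ be the part of $\beta$ coming from class $b$.

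One application of (12) bounds the joint contribution of all classes $b>\beta$ by $O(\Lambda\|x\|^2)$. A class $b\le\beta$ contributes at most a constant times
$$\Lambda\sqrt{1+\beta_b/b}\;\|x^{(b)}\|\,\|x\|\le\Lambda\,\frac{b+\beta_b}\beta\|x\|^2+\beta\,\frac\Lambda b\|x^{(b)}\|^2.$$
Sum over $b\le\beta$, using $\sum_{b\le\beta}(b+\beta_b)\le3\beta$ and $a_l(t)\ge\Lambda/b_l$. ∎

**Proof of Lemma 3.** Replace $x$ by $|x|$ and delete the vertices with $x_l=0$, whose edges contribute nothing. Orient each edge so that $x_{i_t}\ge x_{j_t}$, breaking ties by index. Call $i_t$ its *head* and $j_t$ its *tail*. Put $w_t=x_{i_t}x_{j_t}$ and $g_l(t)=a_l(t)x_l^2$. Then
$$Q_t(h)=\sum_lg_l(t)h_l^2+\sum_{s\le t}\frac{w_s}\Lambda(h_{i_s}-h_{j_s})^2.$$
Let $G_t$ be the inverse of the matrix of this form. Since $Q_t(h)\ge h_i^2/G_t(i,i)$,
$$\psi_t(xx^\top)\le\min\{2w_t,\ w_t^2G_t(i_t,i_t)\}.$$

*Step 1: reduction to one level.* By (1), the edges with $G_t(i_t,i_t)\le1/(\Lambda x_{j_t}^2)$ contribute at most $\sum_tx_{i_t}^2/\Lambda\le2\Lambda$.

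Assign each other edge the *level* $c\in2^{\mathbb Z}$ for which $1/c<G_t(i_t,i_t)\le2/c$. We have $G_t(i,i)\le B/(\Lambda x_i^2)$, so both endpoints of such an edge lie in
$$V_c=\{l:\ c/(2\Lambda)<x_l^2<Bc/\Lambda\}.$$
Each vertex belongs to $O(\log B)$ of these sets. It therefore suffices to fix $c$ and show that
$$\sum_{t\text{ of level }c}\mathrm{cost}_t\lesssim\Lambda\sum_{l\in V_c}x_l^2,\qquad\text{where }\mathrm{cost}_t=\min\{w_t,w_t^2/c\}.\tag{13}$$
From now on, heads and tails refer to edges of level $c$.

Extend $Q_t$ to real times $u$ by raising its coefficients linearly, one at a time. After time $n$, keep raising the $g_l$ in this way until every $G_u(l,l)\le1/(2c)$. Then $\frac d{du}G_u=-z_uz_u^\top$ for some vector $z_u$, except at finitely many $u$.

For a head $i$, let $\sigma_i<\tau_i$ be the first times at which $G_u(i,i)$ equals $1/c$ and $1/(2c)$. All level-$c$ edges with head $i$ arrive before $\sigma_i$. The voltage $v_i=c\,G_{\sigma_i}e_i$ satisfies $v_i(i)=1$ and $Q_{\sigma_i}(v_i)=c$.

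*Step 2: leaky pairs.* Let $\eta=1/400$, and let $n_{ij}$ count the level-$c$ edges with head $i$ and tail $j$. Call a pair with $n_{ij}>0$ *leaky* if at least one of the following holds:

- (L1) $g_j(\tau_i)\ge n_{ij}x_j^2/(K\Lambda)$.
- (L2) The terms of $Q_{\sigma_i}(v_i)$ coming from edges at $j$ sum to at least $\eta^2n_{ij}x_j^2/\Lambda$.

Fix $i$. Each edge has two endpoints, so the pairs satisfying (L2) have $\sum_jn_{ij}x_j^2\le2\Lambda c/\eta^2$.

For (L1), use $v=2c\,G_{\tau_i}e_i$, which has $v(i)=1$ and $Q_{\tau_i}(v)=2c$. Each such $j$ contributes to this energy at least
$$g_j(\tau_i)v(j)^2+\frac{n_{ij}x_ix_j}\Lambda(1-v(j))^2\ge\frac{n_{ij}x_j^2}{2K\Lambda}.$$
So $\sum_{j\text{ leaky}}n_{ij}x_j^2\lesssim\Lambda c$. The leaky pairs with head $i$ therefore cost at most $\sum_{j\text{ leaky}}n_{ij}x_i^2x_j^2/c\lesssim\Lambda x_i^2$, which (13) allows.

*Step 3: hosts.* A nonleaky pair has $n_{ij}<K\Lambda$, since otherwise Lemma 2(b) implies (L1). Suppose $j$ is the tail of some nonleaky pair. Among the heads of these pairs, choose one with the largest $\sigma_k$ and call it the *host* $k=\pi(j)$. All edges of these pairs are present at time $\sigma_k$.

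Since (L2) fails for $(k,j)$ and $x_k\ge x_j$, we have $v_k(j)>1-\eta$. Among the edges just mentioned, consider those whose head $i$ has $v_k(i)<1-2\eta$. Again because (L2) fails, their total weight $\sum w_t$ is at most $n_{kj}x_j^2\le K\Lambda x_j^2$. Their cost is also allowed by (13).

Call the remaining level-$c$ edges *good*. Take a good edge with head $i$ whose tail has host $k$. Then $\sigma_i\le\sigma_k$ and $G_{\sigma_k}(i,k)\ge(1-2\eta)/c$. Since $G_{\sigma_k}(i,i)\le1/c=G_{\sigma_k}(k,k)$,
$$(e_i-e_k)^\top G_{\sigma_k}(e_i-e_k)\le\frac{0.01}c,\qquad G_{\sigma_k}(i,i)\ge\frac{0.99}c,\tag{14}$$
the second inequality by Cauchy–Schwarz.

*Step 4: localizing in time.* For a head $l$ define
$$\zeta_u(l)=c\,z_u(l)^2\,\mathbf 1\{\sigma_l\le u\le\tau_l\},\qquad\mu_l=x_l^2+\sum_{j:\pi(j)=l}x_j^2.$$
Then $\int\zeta_u(l)\,du=\frac12$ and $\sum_l\mu_l\le2\sum_{l\in V_c}x_l^2$.

For $i,k$ as in (14), consider $\sqrt c\,z_u(i)$ and $\sqrt c\,z_u(k)$ in $L^2[\sigma_k,\min\{\tau_i,\tau_k\}]$. By (14), one of them has norm at least $\sqrt{0.49}$, and their difference has norm at most $0.1$. Therefore
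$$\int\min\{\zeta_u(i),\zeta_u(k)\}\,du\ge(0.7-0.1)^2>\tfrac13.\tag{15}$$

Fix $u$ and $y>0$, and let $A=\{l:\zeta_u(l)>y\}$. Let $\mathcal E$ be the set of good edges with $i_t\in A$ and $k_t:=\pi(j_t)\in A$. We will prove that
$$\sum_{t\in\mathcal E}\mathrm{cost}_t\lesssim\Lambda\sum_{l\in A}\mu_l.\tag{16}$$
Integrating (16) over $(u,y)$ and using (15) bounds the cost of the good edges, and so gives (13).

*Step 5: localizing in space.* Put $\tilde g_l=g_l(u)+\mathbf 1\{l\in A\}\sum_{j:\pi(j)=l}g_j(u)$. Let $\tilde Q$ be $Q_u$ with $\tilde g$ in place of $g(u)$, and let $\tilde G$ be its inverse.

If $\pi(j)=k\in A$, then $\sigma_k\le u\le\tau_k$. Since (L1) fails, $g_j(u)\le n_{kj}x_kx_j/\Lambda$, and so
$$g_j(u)h_k^2\le2g_j(u)h_j^2+2\,\frac{n_{kj}x_kx_j}\Lambda(h_k-h_j)^2.$$
Different $j$ use different terms of $Q_u$ on the right. Hence $Q_u\le\tilde Q\le3Q_u$, that is, $G_u/3\preceq\tilde G\preceq G_u$. It follows that $1/(6c)\le\tilde G(l,l)\le1/c$ on $A$. By (14), every $t\in\mathcal E$ then has
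$$\tilde G(i_t,k_t)\ge\frac1{6c}-\frac{0.005}c\ge\frac1{7c}.$$

Draw a spanning forest of the network, with probability proportional to the product of its edge coefficients times $\prod_T\tilde g(T)$. Here $T$ ranges over its components and $\tilde g(T)=\sum_{l\in T}\tilde g_l$. The all-minors matrix-tree theorem (Chaiken, 1982) states that
$$\tilde G=\mathbb E\sum_T\frac{\mathbf 1_T\mathbf 1_T^\top}{\tilde g(T)}.$$

Set $\theta_t=\min\{1,w_t/c\}/(14K)$. For a component $T$, apply Lemma 2(a) at time $\min\{\lfloor u\rfloor,n\}$. Restrict $x$ to $(T\cap A)\cup\pi^{-1}(T\cap A)$, and restrict $\theta$ to $\mathcal E_T=\{t\in\mathcal E:i_t,k_t\in T\}$. This gives
$$\sum_{t\in\mathcal E_T}\theta_tw_t\le K\Lambda\sum_{l\in T\cap A}\mu_l+K\tilde g(T)\sum_{t\in\mathcal E_T}\theta_t^2.$$
Multiply by $c/\tilde g(T)$, sum over $T$, and take expectations:
$$\frac17\sum_{t\in\mathcal E}\theta_tw_t\le K\Lambda\sum_{l\in A}\mu_l+Kc\sum_{t\in\mathcal E}\theta_t^2.$$
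Finally, $Kc\,\theta_t^2\le\theta_tw_t/14$ and $\theta_tw_t=\mathrm{cost}_t/(14K)$. This proves (16). ∎

### A.2 Proofs from Section 5

**Proof of Proposition 2.** Both constructions are elimination tournaments, in the spirit of the classical examples showing that decoupling fails in $c_0$. We use the standard fact that, for $q\ge2$ and $k\ge\log q$, the maximum of $q$ independent sums of $k$ signs has expectation $\gtrsim\sqrt{k\log q}$.

In each stage, winners are chosen using only that stage's signs, and they fill predetermined positions in the next stage. Later selections therefore do not bias earlier sums.

(i) Let $m_l=2^{2^l}$, and let $J$ be the largest integer with $m_J\le m$. Start with $m_J$ diagonal entries. In stage $l=J,\dots,1$, query each of the $m_l$ survivors $k_l=4^J2^{-l}$ times. Split them into $m_{l-1}$ groups of size $m_{l-1}$, and keep the entry with the largest stage sum in each group.

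In every stage, a final survivor gains $\gtrsim\sqrt{k_l2^l}=2^J$ in expectation. The expected norm is thus $\gtrsim J2^J$.

At most $m_l$ entries are queried for the last time in stage $l$, and each is queried at most $2k_l$ times in total. With fresh signs, Hoeffding's inequality bounds the probability that the norm exceeds $u2^J$ by $\sum_{l\ge1}2m_le^{-u^22^l/4}$. Hence $\mathrm{Rad}_n\lesssim2^J$ on every path, while $J\asymp\log\log m$.

(ii) Let $k_0=\lceil\sqrt{\log m}\,\rceil$, $J=\lfloor\log_2k_0\rfloor$ and $q=\lfloor m^{1/(2J)}/2\rfloor$. Start with $(2q)^J$ disjoint, unqueried diagonal blocks of side $k_0$. In each of $J$ stages, pair up the surviving blocks, whose side we call $k$. Query the $2k^2$ entries that complete each pair to a block of side $2k$. From each group of $q$ merged blocks, keep the one with the largest stage sum.

The final block has side $k_*=2^Jk_0\lesssim\log m$. The stage with side $k$ contributes $k_*/(2k)$ winning sums to it, each of expectation $\gtrsim k\sqrt{\log q}$. Testing against the normalized all-ones vectors on this block shows that the expected norm is $\gtrsim J\sqrt{\log q}\asymp\sqrt{J\log m}$.

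No entry repeats, and all degrees are at most $k_*$. So (3) gives $\mathrm{Rad}_n\lesssim\sqrt{\log m}$ on every path. Again $J\asymp\log\log m$. ∎

## B Burkholder Algorithm Implementation

**Proof of Proposition 1.** We use fresh randomness in each round and allow failure probability $\xi/(2t^2)$ in round $t$. Convex programs are solved to inverse polynomial accuracy by the ellipsoid method with evaluation oracles (Grötschel et al., 1988).

*The scale $\Lambda$.* We have $\|A_t\|\le t$ and $\mathrm{Rad}_t\ge1$. Polynomially many samples therefore give an estimate in $[\mathrm{Rad}_t,2\,\mathrm{Rad}_t]$. Doubling on the running maximum of these estimates changes only the constant in (2), and keeps $\Lambda\le4t$.

*The sets $J_b$.* The value $F_y(A)$ is computed by a convex program. As a function of $y$ it is concave, bounded by $4\Lambda^2$, and $4\Lambda^2$-Lipschitz in $\ell_1$. Also $\gamma_b\ge d^{-1/\kappa}$ for $b<B$. By Hoeffding's inequality and a net of the simplex, an average over polynomially many samples approximates $\Phi_t$ uniformly to within $\gamma_b/10$.

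Maximize this concave average over the $y$ that vanish on $J_b$. This either finds $y$ with $\Phi_t(y)\ge\gamma_b/2$, or certifies that $\Phi_t(y)<\gamma_b$ for all such $y$. The proof of Lemma 2 needs nothing more, and there are at most $128/\gamma_b$ additions.

*The potential.* On density matrices $R_t$ is convex with values in $[0,C\Lambda\log B]$, because the upper bound holds at the extreme points. The function $\Psi$ is an elementary function of the eigendecomposition and diagonal of $\rho$. In the definition of $\psi_s$, replacing each $h_l$ by $\min\{|h_l|,1\}$ cannot decrease the objective. So $\psi_s(\rho)$ is a concave maximization over $[0,1]^d$.

Hence $\mathbf U_t$, and with it $\hat y_t$, can be computed to within $1/t^2$ in polynomial time. The exact predictions satisfy (2) for every $\delta\in[-1,1]^n$. The errors therefore add at most $\sum_tt^{-2}\le2\,\mathrm{Rad}_n$ to its left side. ∎
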